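\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}

\newcommand{\G}{\mathcal G}
\newcommand{\T}{\mathcal T}
\newcommand{\Z}{\mathcal Z}
\newcommand{\J}{\mathfrak J}
\newcommand{\sA}{\mathscr A}
\newcommand{\sC}{\mathscr C}
\newcommand{\sF}{\mathscr F}
\newcommand{\sN}{\mathscr N}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\dd}{\,\mathrm d}

\title{A Short Proof of Convergence to Regularized Competitive Equilibria of Heterogeneous Agent Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Xu et al.\ (2023) learn the regularized competitive equilibrium of an Aiyagari-type economy by fitted $Q$-iteration with concave regression. We give a short, self-contained analysis of their algorithm. Their theorems, as stated, follow from a pigeonhole argument and Banach's theorem, because their coverage assumption leaves the households no choice of action. We therefore also prove a convergence theorem without that assumption. It rests on three elementary lemmas and treats all three regression classes at once. Under the two properties on which the original proof relies, it gives the original rate with a missing square root restored. A two-point example shows that the stated exponents cannot be kept in general once the households have a choice.
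\end{abstract}

\section{Introduction}

In the model of \citet{aiyagari}, households save against uninsured income shocks, and firms set prices in response to aggregate savings. An equilibrium is a market condition that reproduces itself when both sides respond to it. If the law of the shocks is unknown, the equilibrium has to be learned from data.

\citet{xu} propose an algorithm for this task, \texttt{ConcaveHAM}. It alternates between updating the market condition and estimating the households' optimal $Q$-function by concave least squares. Their main results, Theorems 4.6--4.8, state that the regularized equilibrium is unique and that the algorithm approaches it. With $M$ samples per round in dimension $d$, the stated rate is $M^{-2/(d+2)}$ for regression over all bounded Lipschitz concave functions. It is $M^{-4/(d+4)}$ for piecewise affine functions and input convex neural networks (ICNNs). The analysis takes twelve lemmas and five imported results: a Fenchel duality lemma, an empirical process theorem, two entropy bounds and an approximation theorem.

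A simpler proof has to deal with three problems in the original. 1) The coverage assumption fails in every model where the households have a real choice. 2) A bound on the squared regression error is used as a bound on the error itself. 3) The Bellman operator need not preserve the Lipschitz constant of the regression class. We therefore prove both the literal statement and a version that applies to nondegenerate models.

\medskip\noindent\textbf{Our contributions.}
\begin{itemize}
\item We prove the three theorems of \citet{xu} as stated, with a stronger conclusion, in two paragraphs (Theorem~\ref{thm:stated}). This proof is short because it exposes the degeneracy of the hypotheses. It says nothing about learning.
\item We prove uniqueness and convergence without the coverage assumption (Theorems~\ref{thm:unique} and~\ref{thm:main}). Adding two optimality inequalities replaces duality. One grid construction replaces the entropy and approximation theorems. One Chernoff bound replaces the empirical process theorem and three separate regression analyses. The argument needs no minimum sample size beyond $M\ge2$, and it accounts for the reuse of data.
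\item The rates in Theorem~\ref{thm:main} are slower than the stated ones. We show that some loss is unavoidable: if coverage is required only of policies with bounded densities, no estimator attains the stated rates in general (Theorem~\ref{thm:lower}).
\end{itemize}
No lemma of \citet{xu} is used. The individual tools are known, and Section~\ref{sec:related} gives their sources.

\medskip\noindent\textbf{Notation.}
The symbol $\lesssim$ hides a universal constant, and $\widetilde O$ hides logarithms and model constants. For a signed measure, $\|\cdot\|_1$ is the total variation norm and $\|\cdot\|_\infty$ is the supremum norm of its density. We write $\|\cdot\|_\mu$ for the $L^2(\mu)$ norm. An $\eta$-net of a function class is a finite set of continuous functions with values in $[0,B]$ that approximates every member uniformly within $\eta$. The bound $B$ is defined below.

\section{Preliminary}

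\subsection{Heterogeneous agent model}

A household has a state $s=(b,w)\in\mathcal B\times\mathcal W$, made of capital and income, where $\mathcal B,\mathcal W\subseteq[0,1]^k$. It chooses savings $a$ from a nonempty set $\Gamma(s)\subseteq\mathcal B$. The feasible pairs $x=(s,a)$ form a compact set $\G\subseteq[0,1]^d$, with $d=3k$. A policy is a Borel kernel $\pi$ with $\pi(\Gamma(s)\mid s)=1$.

The market condition $z$ lies in a compact subset $\Z$ of Euclidean space, of $\ell_1$-diameter at most $Z$. The firms answer a condition $z$ and a policy $\pi$ with a new condition $F(z,\pi)\in\Z$. The map $F$, written $\Phi\circ\Psi$ by \citet{xu}, is known to the learner.

\subsection{Mean-field game on households}

Under condition $z$, the household receives $r_z(s,a)\in[0,1]$ and moves to $s'=(a,w')$, where $w'\sim\PP_z(\cdot\mid w)$. Fix a discount factor $\gamma\in(0,1)$ and put $B=1/(1-\gamma)$, so that $1+\gamma B=B$. Define
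\[
(\J Q)(s)=\sup_{a\in\Gamma(s)}Q(s,a),\qquad
(\T_zQ)(s,a)=r_z(s,a)+\gamma\,\E[(\J Q)(s')\mid s,a].
\]
Since $|\J Q-\J Q'|\le\J|Q-Q'|$, the operator $\T_z$ is a $\gamma$-contraction in the supremum norm. Its fixed point $Q_z^\star:\G\to[0,B]$ is the optimal $Q$-function.

\subsection{Quantal response mean-field equilibrium}

Let $\mathcal H$ be a regularizer on action distributions that is $\zeta$-strongly convex in $\|\cdot\|_1$, such as $\zeta\int u\log u$. Let $\pi_Q(\cdot\mid s)$ maximize $\int Q(s,\cdot)\dd u-\mathcal H(u)$ over distributions $u$ on $\Gamma(s)$. Like \citet{xu}, we take the policy $\pi_Q$ to exist and to be available to the learner.

\begin{definition}
A pair $(\pi^\star,z^\star)$ is a \emph{quantal response mean-field equilibrium} (QR-MFE) if $\pi^\star=\pi_{Q^\star_{z^\star}}$ and $z^\star=F(z^\star,\pi^\star)$.
\end{definition}

Equilibria thus correspond to fixed points of $\Lambda(z)=F(z,\pi_{Q_z^\star})$.

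\section{A Reinforcement Learning Algorithm}

\texttt{ConcaveHAM} starts from any $z^0\in\Z$ and the uniform policy $\widehat\pi^0$. It uses a function class $\sF$ and a sampling law $\mu$ on $\G$. Round $t=1,\dots,T$ has four steps.
\begin{enumerate}
\item Set $z^t=F(z^{t-1},\widehat\pi^{t-1})$.
\item Draw $M$ fresh independent transitions $(x,r,s')$ under $z^t$, with $x\sim\mu$. Write $\widehat\E$ for their empirical mean.
\item Put $Q_0=0$. For $\ell=1,\dots,\tau$, let $Q_\ell$ be an $\epsilon$-LSE for $Q_{\ell-1}$.
\item Set $\widehat\pi^t=\pi_{Q_\tau}$.
\end{enumerate}
The output is $z^T$. Here an \emph{$\epsilon$-LSE for $Q$} is any $f\in\sF$ that minimizes $\widehat\E(f(x)-r-\gamma\J Q(s'))^2$ over $\sF$ to within $\epsilon$. This includes every $f$ that minimizes the unnormalized sum to within $\epsilon$.

\subsection{Convex regression}

Fix a slope bound $L>0$. We describe the three choices of $\sF$ in concave form. The substitution $f\mapsto B-f$ gives the convex form used by \citet{xu}.

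\paragraph{Bounded Lipschitz concave functions.}
The class $\sC$ consists of all $f:\G\to[0,B]$ such that each $x\in\G$ has a vector $g_x\in[-L,L]^d$ with
\begin{equation}\label{eq:super}
f(y)\le f(x)+\langle g_x,y-x\rangle\qquad\text{for all }y\in\G.
\end{equation}
These functions are $L$-Lipschitz in $\ell_1$.

\paragraph{Piecewise affine functions.}
The class $\sA^K\subseteq\sC$ consists of all $f:\G\to[0,B]$ that are minima of at most $K$ affine functions with slopes in $[-L,L]^d$.

\paragraph{Input convex neural networks.}
The networks of \citet{xu} compute $y_0=0$ and $y_i=(y_{i-1}+h_i-h_{i+1})_+$ for $i=1,\dots,K$. Here $h_{K+1}=0$, and $h_1,\dots,h_K$ are arbitrary affine functions with slopes in $[-L,L]^d$ that are at most $B$ on $\G$. Let $\sN^K$ be the class of functions $B-y_K$. Since $y_i+h_{i+1}=\max(y_{i-1}+h_i,h_{i+1})$, we have $y_K=\max(h_1,\dots,h_K,0)$. Hence
\begin{equation}\label{eq:sandwich}
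\sA^K\subseteq\sN^K\subseteq\sA^{K+1}.
\end{equation}

\section{Theoretical Results}

Assumptions 4.1--4.5 of \citet{xu} imply the following four, with $p=\infty$ in the third.

\begin{assumption}\label{as:concave}
The set $\G$ is convex and each $r_z$ is concave. For every concave $V$ and every $z$, the map $(w,a)\mapsto\int V(a,w')\,\PP_z(\mathrm dw'\mid w)$ is concave.
\end{assumption}

\begin{assumption}\label{as:lip}
For all arguments,
\begin{align*}
|r_z(x)-r_{z'}(x')|&\le L_r(\|x-x'\|_1+\|z-z'\|_1),\\
\|\PP_z(\cdot\mid w)-\PP_{z'}(\cdot\mid w')\|_1&\le L_\PP(\|w-w'\|_1+\|z-z'\|_1).
\end{align*}
\end{assumption}

\begin{assumption}\label{as:firm}
For a state distribution $\bar\nu$ and a given $p\in\{1,\infty\}$,
\[
\|F(z,\pi)-F(z',\pi')\|_1\le L_F\Big(\|z-z'\|_1+\int\|\pi(\cdot\mid s)-\pi'(\cdot\mid s)\|_p\dd\bar\nu(s)\Big).
\]
\end{assumption}

\begin{assumption}\label{as:cover}
There is a constant $D$ such that the law of $(s_h,a_h)$ is at most $D\mu$ for every $z$, every nonstationary policy and every step $h$. Moreover, $\bar\nu$ is policy-induced: it is the state marginal of such a law, or a mixture or setwise limit of such marginals.
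\end{assumption}

\citet{xu} take $L=BL_r$ and define
\[
J=\frac{L_r+\gamma BL_\PP}{1-\gamma D},\qquad \kappa=L_F\Big(1+\frac{JD^2}{\zeta}\Big),
\]
where $\gamma D<1$ is understood. Let $K=\lceil M^{d/(d+4)}\rceil$ for the classes $\sA^K$ and $\sN^K$, and put
\[
\rho=\begin{cases}
B^{\frac{d+8}{d+2}}(d+1)^{\frac2{d+2}}(dL)^{\frac d{d+2}}\,M^{-\frac2{d+2}}\log M,&\sF=\sC,\\[3pt]
\big((d+1)B^4+(B+dL)dL\big)\,M^{-\frac4{d+4}}\log M,&\sF=\sA^K\text{ or }\sN^K.
\end{cases}
\]
Their theorems assume $\kappa<1$. They assert that there is a unique QR-MFE and that, for suitable $\tau$ and large $M$, with probability at least $1-\delta$,
\begin{equation}\label{eq:stated}
\|z^T-z^\star\|_1\lesssim\frac{L_FBD^{5/2}}{(1-\kappa)\zeta}(\rho+\epsilon)+\kappa^TZ+\kappa^{T-1}B.
\end{equation}
Our first result contains these assertions. All proofs are in Appendices~\ref{app:proofs} and~\ref{app:lemmas}.

\begin{theorem}[The original statement]\label{thm:stated}
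Suppose that Assumptions~\ref{as:concave}, \ref{as:firm} (for either $p$) and~\ref{as:cover} hold and that $\kappa<1$. Then there is a unique QR-MFE, and $\|z^T-z^\star\|_1\le\kappa^TZ$ for all $\sF,M,\tau,\epsilon$ and all data. In particular, \eqref{eq:stated} holds. Moreover, $\Gamma(s)$ is a single point for $\bar\nu$-almost every $s$.
\end{theorem}

If policies must have Lebesgue densities, the last assertion shows that no model satisfies the hypotheses. We now drop Assumption~\ref{as:cover}. We also take $p=1$, the norm in which $\mathcal H$ is strongly convex; Appendix~\ref{app:issues} discusses $p=\infty$. Put
\[
J_0=B(L_r+\gamma BL_\PP),\qquad\kappa_0=L_F(1+J_0/\zeta).
\]
Then $\kappa_0\le\kappa$ whenever $1\le D<1/\gamma$.

\begin{theorem}[Unique QR-MFE]\label{thm:unique}
Suppose that Assumptions~\ref{as:lip} and~\ref{as:firm} hold with $p=1$ and that $\kappa_0<1$. Then $\Lambda$ is a $\kappa_0$-contraction, and there is a unique QR-MFE.
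\end{theorem}

Call a law on $\G$ \emph{reachable under $z$} if it is the law of $(s_h,a_h)$ for some $h\ge0$ and some nonstationary policy, starting from $s_0\sim\bar\nu$. Let $\|f\|_z$ be the supremum of $\int|f|\dd\lambda$ over these laws $\lambda$. Define
\[
\omega(v)=\sup\big\{\|f-\T_zQ\|_z:\ \|f-\T_zQ\|_\mu\le v\big\},\qquad
\beta=\sup_{z,Q}\,\inf_{f}\|f-\T_zQ\|_\mu,
\]
where $z$ ranges over $\Z$ and $f,Q$ range over $\sC$. The modulus $\omega$ measures coverage, and $\beta$ is the inherent Bellman error of $\sC$. Neither depends on the sample, and Proposition~\ref{prop:rates} bounds both.

\begin{theorem}[Convergence for $\sC$, $\sA^K$ and $\sN^K$]\label{thm:main}
Under the hypotheses of Theorem~\ref{thm:unique}, let $M\ge2$, $T,\tau\ge1$ and $\delta\in(0,1)$. For each of the three classes, with probability at least $1-\delta$,
\[
\|z^T-z^\star\|_1\le\frac{L_FB}{(1-\kappa_0)\zeta}\big(\omega(\Delta)+\gamma^\tau\big)+\kappa_0^T(Z+2),
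\]
where, for a universal constant $C$,
\[
\Delta^2=C\Big(\rho+\epsilon+\beta^2+\frac{dB(B+L)\log(MT/\delta)}{M}\Big).
\]
\end{theorem}

\begin{proposition}\label{prop:rates}
\begin{enumerate}
\item[(a)] If every reachable law is at most $D^2\mu$, then $\omega(v)\le Dv$.
\item[(b)] Let Assumptions~\ref{as:concave} and~\ref{as:lip} hold, and let each $\Gamma(\cdot,w)$ be $L_\Gamma$-Lipschitz in the $\ell_1$ Hausdorff distance. If $L\ge L_r+\gamma\max\{(1+L_\Gamma)L,\,BL_\PP\}$, then $\T_z\sC\subseteq\sC$ for all $z$. Hence $\beta=0$.
\item[(c)] Let $\G$ be a convex body, let $\T_z\sC\subseteq\sC$ for all $z$, and let $\mu$ be at least $c>0$ times the uniform law on $\G$. Then $\omega(v)^{d+2}\le4(B+4dL)^dv^2/c$.
\end{enumerate}
\end{proposition}

The original proof relies on two properties. One is $\beta=0$. The other is a change of measure, first from $\bar\nu$ to the data and then along trajectories, which amounts to the hypothesis of (a). Under these two properties the leading term in Theorem~\ref{thm:main} is, up to a universal constant,
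\[
\frac{L_FBD}{(1-\kappa_0)\zeta}\sqrt{\rho+\epsilon}.
\]
This is the first term of \eqref{eq:stated} with the square root restored, with $D$ for $D^{5/2}$, and with $\kappa_0$ for $\kappa$. Both properties can hold with finitely many savings levels (Appendix~\ref{app:issues}).

For continuous savings, (b) and (c) give the rate $\widetilde O(\rho^{1/(d+2)})$ when $\epsilon=0$ and $T,\tau$ are large multiples of $\log M$. The condition in (b) holds for $L=BL_r$ if $L_\Gamma=0$ and $L_\PP\le L_r$. It holds for all large $L$ if $\gamma(1+L_\Gamma)<1$.

One might hope to save \eqref{eq:stated} by requiring coverage only of policies with bounded densities. This is not possible.

\begin{theorem}[Lower bound]\label{thm:lower}
For each $d=3k$ there are $c>0$ and a family of models, with common constants and uniform $\mu$, that have the following properties.
\begin{enumerate}
\item[(i)] Assumptions~\ref{as:concave}--\ref{as:firm} hold for both values of $p$, and $\beta=0$, $\gamma D<1$, $\kappa<1$.
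\item[(ii)] Assumption~\ref{as:cover} holds for all policies with densities at most $6$. These include every $\widehat\pi^t$.
\item[(iii)] For all large $n$, every estimator $\widehat z$ based on $n$ transitions satisfies $\|\widehat z-z^\star\|_1\ge cn^{-3/(2d)}$ with probability at least $1/4$ in some model of the family.
\end{enumerate}
\end{theorem}

Take $\epsilon=0$, $\delta<1/4$, $T$ a large multiple of $\log M$, and $n=MT$. In this family, \eqref{eq:stated} then fails for $\sA^K$ and $\sN^K$ in every dimension $d\ge3$, and for $\sC$ when $d\ge9$.

\section{Related Work}\label{sec:related}

The model, the algorithm and the plan of perturbing a contraction by a regression error are those of \citet{xu}. We know of no other proof of their theorems. \citet{guo} use contraction of the mean-field update for learning. \citet{anahtarci} derive such a contraction for finite regularized games from supremum-norm estimates and duality. Our proof of Theorem~\ref{thm:unique} follows their route without the duality.

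Error propagation along reachable laws, the inherent Bellman error, and bounds that are uniform in the regression target appear in \citet{munos} and \citet{chenjiang}. Lemma~\ref{lem:lse} is a version for nets of the finite-class argument in the latter paper. It uses the classical variance bound for the squared loss \citep[Chapter~11]{gyorfi}. \citet{antos} use Lipschitz continuity to handle continuous actions. \citet{haussmann} show that all-policy concentrability fails under atomless exploration. They replace it by a transfer condition, which plays the role of our $\omega$, and prove minimax lower bounds for the policy loss. Theorem~\ref{thm:stated} applies the same obstruction to the present model, and Proposition~\ref{prop:rates}(c) is a Lipschitz transfer of their kind. Theorem~\ref{thm:lower} uses Le Cam's two-point method.

Lemma~\ref{lem:grid} and the idea of its proof are due to \citet{balazs}, and go back to the approximation of convex bodies by \citet{dudley} and \citet{bronshtein}. We include a full proof. ICNNs were introduced by \citet{amos}, and the identity behind \eqref{eq:sandwich} is from \citet{chenshi}.

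\section{Conclusion}

The convergence of \texttt{ConcaveHAM} follows from two contractions and one regression inequality. Its two rates come from one approximation error, which enters linearly as the radius of a net for $\sC$ and quadratically as a bias for $\sA^K$. The stated rates hold under the stated assumptions, but those assumptions are degenerate. For continuous savings our upper and lower bounds do not match, and we leave the optimal exponent open.

\appendix

\section{Clarification of Notation}

\subsection{Bellman Operators}

Under Assumption~\ref{as:lip}, compactness of $\G$ and Fatou's lemma show that $\T_z$ preserves bounded upper semicontinuous functions. Every $Q$-function below is of this kind, and so is Borel.

We use the following selection theorem \citep[Propositions 7.47 and 7.50]{bertsekas}. For bounded Borel $f$ on $\G$, the function $\J f$ is universally measurable, and it is attained to any prescribed accuracy by a universally measurable choice of action. Under any given state law, this choice agrees almost everywhere with a Borel policy. Using that policy for the last action gives
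\begin{equation}\label{eq:select}
\int\J|f|\dd\nu\le\|f\|_z\qquad\text{for every state marginal $\nu$ of a law reachable under $z$.}
\end{equation}

\subsection{Issues With the Original Argument}\label{app:issues}

These remarks explain the form of Theorem~\ref{thm:main}. The proofs do not depend on them.

\paragraph{The square root.}
Lemmas B.8, B.10 and B.12 of \citet{xu} bound $\|\widehat f-\T_zQ\|_\mu^2$. Their Lemmas B.9, B.11 and B.13 insert these bounds for $\|\widehat f-\T_zQ\|_\mu$. The former lemmas also fix $Q$ in advance, although the iterates depend on the data.

\paragraph{The Lipschitz constant.}
Their Lemma B.5 asserts that $\T_z\sC\subseteq\sC$ for $L=BL_r$. Take $k=1$, $\Gamma(b,w)=[0,\min(1,\frac12+2b)]$, $r_z=a$, $L_r=1$ and $Q=Ba$. Near $a=0$, the function $\T_zQ$ has slope $1+2\gamma B>B=L$. A further condition, such as the one in Proposition~\ref{prop:rates}(b), is therefore needed.

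\paragraph{The norm on policies.}
Strong convexity in $\|\cdot\|_1$ bounds the $L^1$ distance of policies by the supremum distance of $Q$-functions. Their Lemma B.2 interchanges the two norms. We can still allow $p=\infty$ if $\mathcal H(u)=\zeta\int u\log u$ and $R=e^{B/\zeta}/\inf_s\operatorname{vol}\Gamma(s)$ is finite. Along the segment from $Q$ to $Q'$, the Gibbs density $u\le R$ has derivative $u\,(Q'-Q-\int(Q'-Q)u)/\zeta$. Hence $\|\pi_Q-\pi_{Q'}\|_\infty\le(2R/\zeta)\,\J|Q-Q'|$ at each state. Using this in place of Lemma~\ref{lem:policy} proves Theorems~\ref{thm:unique} and~\ref{thm:main} for $p=\infty$, with $\zeta/(2R)$ for $\zeta$ and $Z+R$ for $Z+2$.

\paragraph{A model with $\beta=0$ and linear $\omega$.}
Let $\G=\{0,1\}\times[0,1]\times\{0,1\}$, let $\mu$ and $\bar\nu$ be uniform, and let incomes be independent and uniform. Every reachable law is at most $4\mu$. For $Q\in\sC$, the function $\T_zQ-r_z$ is an affine function of $a$ with slope at most $\gamma L$ in absolute value. So $\beta=0$ if $L=BL_r$ and each $r_z$ is the restriction of a concave $L_r$-Lipschitz function.

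\section{Proof of Main Results}\label{app:proofs}

\subsection{Proof of Theorem~\ref{thm:stated}}

The action rule at step $h$ does not affect the law of $s_h$. So Assumption~\ref{as:cover} gives $\bar\nu\otimes\pi\le D\mu$ for every policy $\pi$. Suppose that $\Gamma(s)$ has more than one point with positive $\bar\nu$-probability. By convexity there are a coordinate $i$, an open interval $I$ with rational endpoints, and a set $E$ with $\bar\nu(E)>0$, such that $a_i$ takes every value in $I$ on $\Gamma(s)$ for all $s\in E$. Among $n$ disjoint open subintervals of $I$, some $I'$ has $\mu(a_i\in I')\le1/n$. Let $\pi(\cdot\mid s)$ be uniform on $\{a\in\Gamma(s):a_i\in I'\}$ for $s\in E$. Then $\bar\nu(E)\le D/n$, which is false for large $n$.

Thus $\Gamma(s)$ is a single point $\bar\nu$-almost everywhere, and all policies agree there. By Assumption~\ref{as:firm}, $F(z,\pi)$ does not depend on $\pi$ and is $L_F$-Lipschitz in $z$, where $L_F\le\kappa<1$. The algorithm iterates this contraction, so Banach's theorem gives both uniqueness and the bound. \qed

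\subsection{Proof of Theorem~\ref{thm:unique}}

The Bellman equation and Assumption~\ref{as:lip} give
\[
\|Q_z^\star-Q_{z'}^\star\|_\infty\le\gamma\|Q_z^\star-Q_{z'}^\star\|_\infty+(L_r+\gamma BL_\PP)\|z-z'\|_1,
\]
so $\|Q_z^\star-Q_{z'}^\star\|_\infty\le J_0\|z-z'\|_1$. Assumption~\ref{as:firm}, Lemma~\ref{lem:policy} and \eqref{eq:select} give
\begin{equation}\label{eq:firm}
\|F(z,\pi_Q)-F(z',\pi_{Q'})\|_1\le L_F\big(\|z-z'\|_1+\|Q-Q'\|_z/\zeta\big).
\end{equation}
Since $\|\cdot\|_z\le\|\cdot\|_\infty$, the map $\Lambda$ is $\kappa_0$-Lipschitz. Banach's theorem finishes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:main}}

\paragraph{Regression.}
Fix a round $t$, condition on the past, and write $z=z^t$. Apply Lemma~\ref{lem:lse} with failure probability $\delta/T$ and the nets of Lemma~\ref{lem:grid}.

For $\sF=\sC$ and any $K\ge1$, the net of $\sA^K$ is an $(\eta_K+\eta_0)$-net of $\sF$, and each target lies within $\beta$ of $\sF$. For $\sF=\sA^K$ or $\sN^K$, by \eqref{eq:sandwich}, the net of $\sA^{K+1}$ is an $\eta_0$-net of $\sF$, and each target lies within $\beta+\eta_K$ of $\sF$. Hence, simultaneously for all $\ell$,
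\[
\|Q_\ell-\T_zQ_{\ell-1}\|_\mu^2\lesssim\xi+\frac{dB^2(K-1)\log M}{M}+\epsilon+\beta^2+\frac{dB(B+L)\log(MT/\delta)}{M},
\]
where $\xi=B\eta_K$ in the first case and $\xi=\eta_K^2$ in the second.

In the first case choose $K=\lceil(LM/B)^{d/(d+2)}\rceil$. In the second, recall that $K=\lceil M^{d/(d+4)}\rceil$. Up to a universal constant, the first two terms then sum to at most
\[
dB^{\frac{d+4}{d+2}}L^{\frac d{d+2}}M^{-\frac2{d+2}}\log M
\qquad\text{and}\qquad
(d^2L^2+dB^2)M^{-\frac4{d+4}}\log M,
\]
respectively. Each is at most the corresponding $\rho$. By a union bound over $t$, with probability at least $1-\delta$ we have $\|Q_\ell-\T_zQ_{\ell-1}\|_\mu\le\Delta$ for all $\ell$ in all rounds. We work on this event.

\paragraph{Inner loop.}
Let $\lambda$ be reachable under $z$, and let $\nu$ be the law of the next state. By \eqref{eq:select},
\[
\int|\T_zf-\T_zg|\dd\lambda\le\gamma\int\J|f-g|\dd\nu\le\gamma\|f-g\|_z.
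\]
So $\T_z$ is a $\gamma$-contraction in $\|\cdot\|_z$, and $\|Q_\ell-Q_z^\star\|_z\le\omega(\Delta)+\gamma\|Q_{\ell-1}-Q_z^\star\|_z$. Iterating from $\|Q_0-Q_z^\star\|_z\le B$ gives $\|Q_\tau-Q_z^\star\|_z\le B(\omega(\Delta)+\gamma^\tau)$.

\paragraph{Outer loop.}
Compare $z^{t+1}=F(z^t,\pi_{Q_\tau})$ with $\Lambda(z^t)$ using \eqref{eq:firm}, and $\Lambda(z^t)$ with $z^\star$ using Theorem~\ref{thm:unique}. For $1\le t<T$ this gives
\[
\|z^{t+1}-z^\star\|_1\le\frac{L_FB}{\zeta}\big(\omega(\Delta)+\gamma^\tau\big)+\kappa_0\|z^t-z^\star\|_1.
\]
Assumption~\ref{as:firm} gives $\|z^1-z^\star\|_1\le L_F(Z+2)\le\kappa_0(Z+2)$. Summing the geometric series proves the theorem. \qed

\subsection{Proof of Proposition~\ref{prop:rates}}

(a) For reachable $\lambda$, we have $\int|f|\dd\lambda\le\|f\|_{L^2(\lambda)}\le D\|f\|_\mu$.

(b) Let $Q\in\sC$. Maximizing over the sections of a convex set preserves concavity, so $\J Q$ is concave. It is also $(1+L_\Gamma)L$-Lipschitz in $b$. Thus $f=\T_zQ$ is concave by Assumption~\ref{as:concave}, takes values in $[0,B]$, and satisfies
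\[
|f(x)-f(x')|\le L_r\|x-x'\|_1+\gamma(1+L_\Gamma)L\|a-a'\|_1+\gamma BL_\PP\|w-w'\|_1\le L\|x-x'\|_1.
\]
The function $x\mapsto\sup_{y\in\G}\{f(y)-L\|x-y\|_1\}$ is a concave $L$-Lipschitz extension of $f$ to $\R^d$. Its supergradients lie in $[-L,L]^d$ and give \eqref{eq:super}.

(c) Let $u$ be a difference of two members of $\sC$, and let $|u|$ attain its maximum $m\le B$ at $x$. Put $\alpha=m/(B+4dL)\le1$. The set $x+\alpha(\G-x)$ lies in $\G$ and has $\mu$-mass at least $c\alpha^d$. On it, $|u|\ge m-2Ld\alpha\ge m/2$. Hence $\|u\|_\mu^2\ge c\,m^{d+2}/(4(B+4dL)^d)$, while $\|u\|_z\le m$. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}

\paragraph{The family.}
Let $\mathcal B=\mathcal W=[0,1]^k$ and $\Gamma(b,w)=\{a\in[0,1]^k:a_1\le b_1+\frac12\}$. Incomes are independent and uniform. The law $\mu$ is uniform on $\G$, with density $8/7$, and its state marginal is both $\bar\nu$ and the initial law. Let $\mathcal H(u)=\int u\log u$, so that $\zeta=1$. Put $\Z=[0,1]$ and $H=\{a:a_1>\frac12\}$, and let $m(b,a)$ be the mean of the $2k$ coordinates of $(b,a)$. Model $\theta\in[0,1]$ has
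\[
r^\theta=\min\{m(b,a),1-\theta\},\qquad F(z,\pi)=L_F\int\pi(H\mid s)\dd\bar\nu(s).
\]
Assumptions~\ref{as:concave}--\ref{as:firm} hold with $L_r=1$ and $L_\PP=0$. The reward is $1$-Lipschitz even in $\ell_\infty$, as \citet{xu} require.

Under policies with densities at most $6$, every $(s_h,a_h)$ has density at most $36$. Take $D=36$, $\gamma=1/72$, and $L_F>0$ so small that $\kappa<1$. For $0\le Q\le B$, the density of $\pi_Q$ is at most $2e^B<6$. Finally, $r^\theta$ is $\frac12$-Lipschitz in $\ell_1$ and $L_\Gamma=1$, so Proposition~\ref{prop:rates}(b) gives $\beta=0$ for $L=B$. This proves (i) and (ii).

\paragraph{The equilibrium moves linearly in $\theta$.}
The largest feasible action is $\phi(b)=(\min(1,b_1+\frac12),1,\dots,1)$. Both $\phi$ and $r^\theta$ are coordinatewise nondecreasing, so always playing $\phi$ is optimal. The optimal $Q$-function is therefore
\[
Q^\theta(s,a)=r^\theta(b,a)+\sum_{h\ge1}\gamma^h\,r^\theta\big(\phi^{h-1}(a),\phi^h(a)\big).
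\]
The right derivative of $r^\theta$ at $\theta=0$ is $-1$ at the all-ones corner and $0$ elsewhere. The trajectory stays at that corner from step $2$ if $\frac12<a_1<1$, and from step $3$ if $a_1<\frac12$. It does not visit the corner earlier. So the right derivative of $Q^\theta$ at $0$ is $-\gamma^2\mathbf 1_H(a)-\gamma^3B$ almost everywhere, and the difference quotients are bounded by $B$.

Put $q(s)=\pi_{Q^0}(H\mid s)$, which lies in $(0,1)$ whenever $b_1>0$. The equilibrium is $z^\star(\theta)=L_F\int\pi_{Q^\theta}(H\mid s)\dd\bar\nu$, where $\pi_{Q^\theta}\propto e^{Q^\theta}$. By dominated convergence, its right derivative at $0$ is $-L_F\gamma^2\int q(1-q)\dd\bar\nu<0$. Hence there is $c'>0$ with $|z^\star(\theta)-z^\star(0)|\ge2c'\theta$ for all small $\theta$.

\paragraph{The data rarely reveal $\theta$.}
The rewards $r^\theta$ and $r^0$ differ only where all $2k$ coordinates of $(b,a)$ exceed $1-2k\theta$. This set has $\mu$-mass at most $2(2k\theta)^{2k}$, which equals $1/(2n)$ for $\theta=(4n)^{-1/(2k)}/(2k)$. Use the same states, actions and auxiliary randomness in both models. With probability at least $1/2$, the two datasets and hence the two estimates coincide. The common estimate is then at distance at least $c'\theta$ from one of the two equilibria. Since $1/(2k)=3/(2d)$, this proves (iii). \qed

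\section{Supporting Lemmata}\label{app:lemmas}

\begin{lemma}\label{lem:policy}
For every state $s$, we have $\zeta\|\pi_Q(\cdot\mid s)-\pi_{Q'}(\cdot\mid s)\|_1\le(\J|Q-Q'|)(s)$.
\end{lemma}

\begin{proof}
Call the two distributions $u$ and $u'$. Each maximizes a $\zeta$-strongly concave objective, so each beats the other in its own objective by at least $\frac\zeta2\|u-u'\|_1^2$. Adding the two inequalities cancels $\mathcal H$ and leaves
\[
\zeta\|u-u'\|_1^2\le\int(Q-Q')(s,\cdot)\dd(u-u')\le\|u-u'\|_1\,(\J|Q-Q'|)(s).\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:grid}
Let $K\ge1$. Every $f\in\sC$ is uniformly within $\eta_K=9dLK^{-2/d}$ of a member of $\sA^K$. The class $\sA^K$ has an $\eta_0$-net of size at most $M^{(d+1)K}$, where $\eta_0=2(B+dL)/M$.
\end{lemma}

\begin{proof}
For $K=1$, approximate $f$ by one of its values. For $K\ge2$, let $m=\lfloor(K-1)^{1/d}\rfloor\ge K^{1/d}/2$. The map $\psi(x)=x-g_x/L$ sends $\G$ into $[-1,2]^d$. Cut this cube into $m^d$ cells of side $3/m$. For each cell that meets $\psi(\G)$, choose one point $y$ with $\psi(y)$ in the cell. Let $h$ be the minimum of the constant $B$ and the tangent planes $f(y)+\langle g_y,\cdot-y\rangle$ at the chosen points. Then $f\le h\le B$ and $h\in\sA^K$.

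Given $x\in\G$, take the point $y$ chosen for the cell of $\psi(x)$. By \eqref{eq:super} and the inequality $\langle u,v\rangle\le\frac14\|u+v\|_2^2$,
\[
h(x)-f(x)\le\langle g_y-g_x,x-y\rangle\le\frac L4\|\psi(x)-\psi(y)\|_2^2\le\frac{9dL}{4m^2}\le\eta_K.
\]

For the net, write a member of $\sA^K$ with exactly $K$ pieces, each active somewhere on $\G$, repeating pieces if necessary. The intercepts then lie in $[-dL,B+dL]$. Divide the range of each of the $(d+1)K$ coefficients into $M$ equal intervals, round to midpoints, and clip the resulting function to $[0,B]$. The function changes by at most $dL/M+(B+2dL)/(2M)\le\eta_0$.
\end{proof}

\begin{lemma}\label{lem:lse}
Fix $z$, and let $\sF\subseteq\sC$ have an $\eta$-net of size $N$. With probability at least $1-\delta$, for every $Q\in\sF$ and every $\epsilon$-LSE $\widehat f$ for $Q$,
\[
\|\widehat f-\T_zQ\|_\mu^2\le3\inf_{f\in\sF}\|f-\T_zQ\|_\mu^2+2\epsilon+80B\eta+\frac{32B^2}{M}\log\frac{2N^2}{\delta}.
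\]
\end{lemma}

\begin{proof}
For continuous $f,Q:\G\to[0,B]$, put $Y=r+\gamma\J Q(s')\in[0,B]$ and
\[
W_{f,Q}=(f(x)-Y)^2-(\T_zQ(x)-Y)^2=\big(f(x)-\T_zQ(x)\big)\big(f(x)+\T_zQ(x)-2Y\big).
\]
Write $W=W_{f,Q}$. Since $\E[Y\mid x]=\T_zQ(x)$, we have
\[
\E W=\|f-\T_zQ\|_\mu^2,\qquad|W|\le B^2,\qquad\E W^2\le4B^2\,\E W.
\]
Let $\alpha=1/(8B^2)$. The inequality $e^y\le1+y+y^2$ for $|y|\le1$ gives
\[
\E e^{\pm\alpha(W-\E W)}\le e^{\alpha^2\E W^2}\le e^{\alpha\E W/2}.
\]
By independence and Markov's inequality, $|\widehat\E W-\E W|\le\frac12\E W+v$ except with probability $2e^{-\alpha Mv}$. Take $v=8B^2\log(2N^2/\delta)/M$. With probability at least $1-\delta$, the bound then holds for all $N^2$ pairs $(f,Q)$ from the net.

Moving $f$ and $Q$ uniformly by $\eta$ moves $Y$ and $\T_zQ$ by at most $\eta$, and so moves $W$ by at most $8B\eta$. With $u=v+20B\eta$, it follows that
\[
\tfrac12\E W_{f,Q}-u\le\widehat\E W_{f,Q}\le\tfrac32\E W_{f,Q}+u\qquad\text{for all }f,Q\in\sF.
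\]
An $\epsilon$-LSE satisfies $\widehat\E W_{\widehat f,Q}\le\widehat\E W_{f,Q}+\epsilon$ for every $f\in\sF$. Therefore $\E W_{\widehat f,Q}\le3\,\E W_{f,Q}+2\epsilon+4u$, which is the claim.
\end{proof}

\end{document}
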